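# Nested Polymatroid-Based Packing of Branchings with Quadratically Many Submodular Minimizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsuoka and Szigeti (2017) characterized the capacitated directed graphs that have a polymatroid-based packing of branchings, and found such a packing in strongly polynomial time. For $n$ vertices, $m$ arcs and an integral polymatroid on $k$ elements, their analysis gives $O(n^4+n^2k+nm)$ steps, each running one submodular function minimization inside another.

We solve the same problem with at most $4nk+11n^2$ ordinary submodular function minimizations on at most $n+k$ elements, plus strongly polynomial work that does not involve the polymatroid. Under the same conditions we also get a stronger conclusion: the vertex sets of the branchings of each element form a chain. For $k\ge n$, the number of minimizations is optimal up to a constant factor among deterministic algorithms that access the polymatroid only through such minimizations, each returning a minimizer and the minimum value. Finally, we solve the reachability-based version with nonnegative arc costs in strongly polynomial time.

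## 1 Introduction

Throughout, $D=(V,A)$ is a directed graph with $n$ vertices, $m$ arcs and capacities $c:A\to\mathbb Z_{\ge0}$. The set of arcs entering $X\subseteq V$ is denoted by $\Delta^-(X)$, and $x(Q)$ denotes the sum of a function $x$ over a set $Q$. For nonempty $U\subseteq V$, a *$U$-branching* is an acyclic subgraph containing $U$ in which the vertices of $U$ have in-degree 0 and the other vertices have in-degree 1. A $\{q\}$-branching is a *$q$-arborescence*. It is *spanning* if it contains every vertex.

Our starting point is the capacitated form of Edmonds' theorem.

**Theorem 1** (Edmonds [2], Gabow–Manu [4]). *Let $n\ge2$, $q\in V$ and $h\in\mathbb Z_{>0}$. There are $h$ spanning $q$-arborescences, with repetitions allowed, that use each arc $a$ at most $c(a)$ times if and only if $c(\Delta^-(X))\ge h$ for all nonempty $X\subseteq V\setminus\{q\}$. Such a family with at most $m+n-2$ distinct members can be found in $O(n^3m\log n)$ time.*

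Durand de Gevigney, Nguyen and Szigeti [1] replaced the spanning requirement by a matroid condition at each vertex. Matsuoka and Szigeti [12] then combined this with capacities by passing to polymatroids.

**Definition 1.** An *integral polymatroid* $(\mathsf S,r)$ consists of a finite set $\mathsf S$ and a nondecreasing submodular function $r:2^{\mathsf S}\to\mathbb Z_{\ge0}$ with $r(\emptyset)=0$. We put $k:=|\mathsf S|$ and $|y|:=y(\mathsf S)$, and define
$$\mathrm P(r):=\{y\in\mathbb R^{\mathsf S}_{\ge0}\mid y(T)\le r(T)\ \ \forall T\subseteq\mathsf S\},\qquad \mathrm B(r):=\{y\in \mathrm P(r)\mid |y|=r(\mathsf S)\}.$$
The *rank* of a vector $y\in\mathbb Z_{\ge0}^{\mathsf S}$ is
$$\operatorname{rk}(y):=\min_{T\subseteq\mathsf S}\{r(T)+y(\mathsf S\setminus T)\}.$$

The rank is nondecreasing and at most $r(\mathsf S)$. It equals $|y|$ exactly when $y\in\mathrm P(r)$, and $\operatorname{rk}(z)-\operatorname{rk}(y)\le|z|-|y|$ whenever $y\le z$. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Given vectors $y^v$ for $v\in V$, we put $y^X:=\bigvee_{v\in X}y^v$.

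**Problem 1** ([12, Problem 8]). *The input consists of $D$, $c$, an integral polymatroid $(\mathsf S,r)$ given by an oracle, demands $d:\mathsf S\to\mathbb Z_{\ge0}$ and nonempty root sets $\pi(s)\subseteq V$ for $s\in\mathsf S$. Find $\pi(s)$-branchings $B^{s,j}$ with positive integer multiplicities $\lambda^{s,j}$ such that*

- (b1) *$\sum_j\lambda^{s,j}=d(s)$ for every $s\in\mathsf S$;*
- (b2) *the load $x(a):=\sum\{\lambda^{s,j}\mid a\in A(B^{s,j})\}$ is at most $c(a)$ for every $a\in A$;*
- (b3) *$\lambda^v\in\mathrm B(r)$ for every $v\in V$, where $\lambda^v(s):=\sum\{\lambda^{s,j}\mid v\in V(B^{s,j})\}$.*

Let $K^v(s):=d(s)$ if $v\in\pi(s)$, and $K^v(s):=0$ otherwise. In this notation the main result of [12] reads as follows.

**Theorem 2** (Matsuoka–Szigeti [12, Theorems 10 and 14]). *Problem 1 is solvable exactly when*
$$K^v\in\mathrm P(r)\quad\text{for all }v\in V,\tag{1}$$
$$c(\Delta^-(X))+\operatorname{rk}(K^X)\ge r(\mathsf S)\quad\text{for all nonempty }X\subseteq V.\tag{2}$$
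*A solution can then be found in strongly polynomial time.*

The main subroutine is submodular function minimization, which is strongly polynomial [7, 13]. The bound in [12] on the number of reduction steps is $O(n^4+n^2k+nm)$. Every step adds an element to the polymatroid. It also minimizes a submodular function whose evaluation is itself a minimization over the enlarged ground set. We know of no later improvement for general polymatroids.

We strengthen Theorem 2 in three ways.

1. **Complexity** (Theorem 5). At most $4nk+11n^2$ minimizations on at most $n+k$ elements suffice, and each function value needs a single value of $r$. For $k\ge n$, this number is optimal up to a constant factor for deterministic algorithms in the query model of Section 2 (Theorem 3).
2. **Structure** (Theorem 5). Conditions (1) and (2) give a solution in which, for each $s$, the vertex sets of the branchings $B^{s,j}$ form a chain. It has at most $nk+2m+4n$ branchings, whereas the bound that follows from [12] is $O(n^4+n^2k+nm)$.
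3. **Generality** (Theorem 6). Strongly polynomial solvability and the chain property extend to reachability-based packings of minimum cost, for nonnegative arc costs.

The chain property lets us describe what each vertex has received by $k$ numbers, so the polymatroid never grows. We push roots greedily along arcs and check the cut condition only after a whole sequence of pushes. If the check fails, we return to the last feasible moment, treat a tight set recursively and contract it. This happens fewer than $n$ times.

Pushing a root along an arc and uncrossing tight sets go back to Lovász [11] and are the basis of [1, 12]. Our Lemma 6 adapts Claim 6 of [12], which comes from [1]. Gabow and Manu [4] used a laminar family of tight sets to speed up the packing of spanning arborescences.

Without a polymatroid, sharper results are known on the number of branchings [10] and on the running time [15, 16]. For matroids and unit capacities, reachability-based packings were characterized by Király [8] and studied further, with costs and other constraints, in [5, 6, 9]. Theorem 6 combines our algorithm with reductions from [6] and [9].

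Section 2 states the problems and the query model, and Section 3 proves the lower bound. Section 4 contains the main algorithm. Section 5 treats reachability and costs, and Section 6 closes with remarks.

## 2 Problem setting

We call a packing *nested* if, for every $s\in\mathsf S$, the sets $V(B^{s,j})$ form a chain under inclusion.

**Problem 2** (Nested Version). *Find a nested solution of Problem 1.*

Think of $s$ as a stream with *layers* $(s,1),\dots,(s,d(s))$. In a nested packing, layer $(s,t)$ can be carried by a branching with vertex set $\{v\mid\lambda^v(s)\ge t\}$. Every vertex then receives an initial segment of every stream.

A solution cannot always be made nested without changing the bases $\lambda^v$. Take four arcs $qu,qu',uv,u'v$ of capacity 1. Let $\mathsf S=\{s,s'\}$ with $r(\{s\})=r(\mathsf S)=d(s)=2$ and $r(\{s'\})=d(s')=1$, and let $\pi(s)=\{q\}$ and $\pi(s')=\{u,u'\}$. The paths $quv$ and $qu'v$ for $s$ give a solution with $\lambda^v(s)=2$. In every solution, each of $u,u'$ lies in exactly one of the two branchings of $s$. In a nested solution the smaller branching therefore misses $u$, $u'$ and $v$.

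For $X\subseteq V$, let $\operatorname{Pre}(X)\supseteq X$ be the set of vertices from which $X$ can be reached in $D$.

**Problem 3** (Reachability Version). *Given the input of Problem 1 and costs $\gamma:A\to\mathbb Z_{\ge0}$, minimize $\sum_a\gamma(a)x(a)$ over the packings that satisfy* (b1), (b2) *and*

- (b3′) *$\lambda^v\in\mathrm P(r)$ and $|\lambda^v|=\operatorname{rk}(K^{\operatorname{Pre}(v)})$ for every $v\in V$.*

No arc enters $\operatorname{Pre}(v)$, so under (2) the conditions (b3) and (b3′) coincide.

We count accesses to the polymatroid as follows. In a *query*, an algorithm specifies a function $\varphi:2^V\times2^{\mathsf S}\to\mathbb Z\cup\{+\infty\}$, not identically $+\infty$, using only $D,c,d,\pi$ and earlier answers. It receives one minimizer of $r(T)+\varphi(X,T)$ and the minimum value. Evaluating $r$ is a special query. Each of the other queries made in Section 4 is a submodular function minimization on at most $n+k$ elements.

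## 3 Lower bound

**Theorem 3.** *Let $k\ge n\ge2$ and $N:=\lfloor n/2\rfloor(\lceil k/2\rceil-1)$. Consider the solvable instances of Problem 1 with $n$ vertices, $k$ elements and singleton root sets.*

(a) *Every deterministic algorithm that solves them and accesses $r$ only through queries makes at least $N$ queries on one of them.*

(b) *One of them has no solution with fewer than $N$ branchings.*

*Proof.* Put $p:=\lfloor n/2\rfloor$ and $q:=k-p$, so that $p(q-1)\ge N$. Let $M$ be a large integer and $H:=qM$. The graph has vertices $u,v_1,\dots,v_{n-1}$ and arcs $uv_i$ of capacity $qH$. Let $\mathsf S=\{s_1,\dots,s_q,s'_1,\dots,s'_p\}$ and $d\equiv H$, with $\pi(s_j)=\{u\}$ and $\pi(s'_i)=\{v_i\}$.

Choose $\alpha_{ij}\in\{0,\dots,M\}$ for $i\le p$ and $j<q$, and put $\alpha_{iq}:=H-\sum_{j<q}\alpha_{ij}$. Associate with $s_j$ the set $\{(j,l)\mid 1\le l\le H\}$, and with $s'_i$ the set $\{(j,l)\mid 1\le j\le q,\ 1\le l\le\alpha_{ij}\}$. Let $r(T)$ be the size of the union of the sets associated with $T$. This is an integral polymatroid with $r(\mathsf S)=qH$. Conditions (1) and (2) hold, so the instance is solvable.

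In any solution and for $i\le p$, we have $\lambda^{v_i}(s'_i)=H$, and $\lambda^{v_i}(s'_{i'})=0$ for $i'\ne i$. Since $r(\{s_j,s'_i\})=2H-\alpha_{ij}$, we get
$$\lambda^{v_i}(s_j)\le H-\alpha_{ij}.$$
Summed over $j$, both sides equal $qH-H$. Hence equality holds for every $j$, and a solution determines $\alpha$.

There are at least $(M+1)^N$ choices of $\alpha$, all with the same $D,c,d,\pi$. The answer to a given query is determined by $X$, $T$ and $r(T)$, so it has at most $2^{n+k}(q^2M+1)$ possible values. For fixed $n$ and $k$, an algorithm making fewer than $N$ queries thus has $O(M^{N-1})$ possible outputs. This proves (a) for large $M$.

A branching with its multiplicity can be chosen in at most $k2^nH$ ways. So there are also only $O(M^{N-1})$ packings with fewer than $N$ branchings, and (b) follows. □

## 4 Nested version

We assume $n\ge2$, the other case being trivial. We delete loops and replace parallel arcs by one arc with the sum of their capacities. The parallel arcs are restored in Section 4.4.

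### 4.1 The algorithm

A vector $y$ *spans* a vector $z$ if $\operatorname{rk}(y\vee z)=\operatorname{rk}(y)$. Let $\chi_s$ be the unit vector of $s$. For $y\in\mathrm P(r)$, put
$$\sigma(y,s):=\max\{\mu\mid y+\mu\chi_s\in\mathrm P(r)\}=\min\{r(T)-y(T)\mid s\in T\subseteq\mathsf S\}.$$

A *state* consists of a partition of $V$ into *blocks*, current capacities $c\in\mathbb Z_{\ge0}^A$, and integer vectors $y^v\in\mathrm P(r)$ for $v\in V$. We require that the vectors of any two vertices in the same block span each other. We call $y^v(s)$ the *$s$-level* of $v$.

A *block set* is a nonempty union of blocks. With $R:=\operatorname{rk}(y^V)$, we define for block sets $X$ and for $T\subseteq\mathsf S$
$$f(X,T):=c(\Delta^-(X))+r(T)+y^X(\mathsf S\setminus T)-R,$$
$$g(X):=\min_Tf(X,T)=c(\Delta^-(X))+\operatorname{rk}(y^X)-R.$$
The state is *feasible* if $g(X)\ge0$ for all block sets $X$. A block set $X$ is *tight* if $g(X)=0$. In particular, $V$ is always tight.

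For Problem 2 we start with singleton blocks and $y^v=K^v$. By (1) this is a state. By (2) we have $R=r(\mathsf S)$ and the state is feasible.

Let $a=uv$ be an arc entering a block $Z$, and let $s\in\mathsf S$. The pair $(a,s)$ is *good* if
$$c(a)>0,\qquad y^u(s)>y^v(s),\qquad\sigma(y^v,s)>0.$$
For a good pair, let $\ell$ be the smallest $s$-level of a vertex of $V$ that exceeds $y^v(s)$. Choose an integer $\mu$ with
$$1\le\mu\le\min\{c(a),\ \sigma(y^v,s),\ \ell-y^v(s)\}.\tag{3}$$
The *move* of size $\mu$ subtracts $\mu$ from $c(a)$ and adds $\mu$ to $y^w(s)$ for every $w\in Z$. It is *full* if $\mu$ equals the minimum in (3).

An arc is *inside* $X$ if both its ends lie in $X$. A *trial run* for $(X,s)$ performs full moves on good pairs $(a,s)$ with $a$ inside $X$, in any order, until no such pair is left. It pays no attention to feasibility.

Write $\mathsf S=\{s_1,\dots,s_k\}$.

> **Procedure** EQUALIZE$(X,j)$
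>
> **Input:** A feasible state and a tight set $X$ of at least two blocks, such that no pair $(a,s_i)$ with $a$ inside $X$ and $i<j$ is good.
>
> 1. For $i=j,\dots,k$:
>    - (a) Compute a trial run for $(X,s_i)$.
>    - (b) If its last state is feasible, *accept* the run: adopt all its moves and go on to the next $i$.
>    - (c) Otherwise *reject* the run: adopt only the initial part given by Lemma 5, which also gives a tight set $Y\subsetneq X$. Call EQUALIZE$(Y,i)$ and return to (a).
> 2. Merge the blocks contained in $X$ into one block.

The algorithm has two phases. Phase 1 is the call EQUALIZE$(V,1)$. It determines the final vectors, denoted by $\bar y^v$. Phase 2 goes backwards through the adopted moves and the merges, and builds the branchings as described in Lemma 8.

### 4.2 Preliminaries

Checking each coordinate shows that, for $y,z\ge0$ and $T,U\subseteq\mathsf S$,
$$y(\mathsf S\setminus T)+z(\mathsf S\setminus U)\ge(y\vee z)(\mathsf S\setminus(T\cup U))+(y\wedge z)(\mathsf S\setminus(T\cap U)).\tag{4}$$
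Together with the submodularity of $r$, this gives
$$\operatorname{rk}(y)+\operatorname{rk}(z)\ge\operatorname{rk}(y\vee z)+\operatorname{rk}(y\wedge z).\tag{5}$$
We have $y^{X\cup Y}=y^X\vee y^Y$ and $y^{X\cap Y}\le y^X\wedge y^Y$, and $c(\Delta^-(\cdot))$ is submodular. So (4) and (5) show that, for intersecting block sets, $f$ is submodular jointly in its two arguments and $g$ is submodular.

**Lemma 1.** *Let $y,z,z'\in\mathbb Z_{\ge0}^{\mathsf S}$.*

(a) *If $y$ spans $z$, then so does every vector $y'\ge y$. If in addition $y$ or $z$ spans $z'$, then $y$ spans $z\vee z'$. In particular, spanning is transitive.*

(b) *A vector $y\in\mathrm P(r)$ spans $z$ if and only if $\sigma(y,s)=0$ whenever $z(s)>y(s)$.*

(c) *Let $y,z\in\mathrm P(r)$ span each other, and let $\mu$ be an integer with $1\le\mu\le\sigma(y,s)$. Then $y(s)=z(s)$, and the vectors $y+\mu\chi_s$ and $z+\mu\chi_s$ lie in $\mathrm P(r)$ and span each other.*

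*Proof.* (a) By (5) and monotonicity, $\operatorname{rk}(y')+\operatorname{rk}(y\vee z)\ge\operatorname{rk}(y'\vee z)+\operatorname{rk}(y)$. This gives the first statement. In the second, $y\vee z$ therefore spans $z'$, so $\operatorname{rk}(y\vee z\vee z')=\operatorname{rk}(y\vee z)=\operatorname{rk}(y)$.

(b) The sets on which $y$ and $r$ agree are closed under union. Let $T$ be the largest one. Then $\sigma(y,s)=0$ exactly for $s\in T$. If $z\le y$ outside $T$, then $\operatorname{rk}(y\vee z)\le r(T)+y(\mathsf S\setminus T)=|y|$. If $z(s)>y(s)$ for some $s\notin T$, then $\operatorname{rk}(y\vee z)\ge\operatorname{rk}(y+\chi_s)=|y|+1$.

(c) Take $T$ as in (b). We have $|z|=|y|$ and $z(T)\le r(T)=y(T)$, and $z\le y$ outside $T$. Hence $z(T)=r(T)$, and $z=y$ outside $T$, in particular at $s$. Put $y^+:=y+\mu\chi_s$ and $z^+:=z+\mu\chi_s$. For every $U\subseteq\mathsf S$,
$$z^+(U)=z(U\cap T)+y^+(U\cup T)-r(T)\le r(U\cap T)+r(U\cup T)-r(T)\le r(U).$$
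Thus $z^+\in\mathrm P(r)$. Finally, $\operatorname{rk}(y^+\vee z^+)\le r(T)+y^+(\mathsf S\setminus T)=|y^+|=|z^+|$. □

By Lemma 1(c), the value $\sigma(y^v,s)$ is the same for all vertices of a block. When it is positive, these vertices also have the same $s$-level.

**Lemma 2.** *Consider a move of size $\mu$ on $(a,s)$, where $a=uv$ enters the block $Z$. It produces a state with the same $y^V$, and hence the same $R$. Moreover:*

(a) *Each value $f(Y,T)$ is unchanged or drops by $\mu$, and which of these happens does not depend on $\mu$. It can drop only if $a$ enters $Y$.*

(b) *The value $g(Z)$ is unchanged.*

*Proof.* Lemma 1(c) shows that we obtain a state. The new $s$-level on $Z$ is at most $\ell\le y^u(s)$. So $y^Y$ is unchanged if $u\in Y$, and it is also unchanged if $v\notin Y$. This covers all block sets not entered by $a$, including $V$.

If $a$ enters $Y$, then $c(\Delta^-(Y))$ drops by $\mu$. Before the move, either $y^Y(s)=y^v(s)$ or $y^Y(s)\ge\ell$. In the first case $y^Y(s)$ rises by $\mu$, and in the second it stays the same. So $f(Y,T)$ is unchanged if the first case holds and $s\notin T$. Otherwise it drops by $\mu$. This proves (a).

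By Lemma 1(a), we have $\operatorname{rk}(y^Z)=|y^v|$ both before and after the move. This number rises by $\mu$, which gives (b). □

Given a block set $X$ and a block $Z\subseteq X$, the *test of $Z$* computes
$$\min\{f(Y,T)\mid Y\text{ a block set},\ Z\subseteq Y\subseteq X,\ T\subseteq\mathsf S\}$$
and a minimizer. This is one query. It minimizes a submodular function whose ground set consists of $\mathsf S$ and the blocks in $X\setminus Z$. The block $Z$ *passes* if the minimum is nonnegative.

**Lemma 3.** *Start from a feasible state with a tight set $X$, and perform moves along arcs inside $X$. Then $X$ stays tight. The new state is feasible if and only if every block in $X$ passes its test.*

*Proof.* By Lemma 2(a), $g$ is unchanged on the block sets that contain $X$ or are disjoint from $X$. For a block set $Y$ meeting $X$, we therefore have, in the new state,
$$g(Y)\ge g(X\cap Y)+g(X\cup Y)-g(X)\ge g(X\cap Y).$$
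So only the block sets contained in $X$ need to be checked. □

We say that a move *exhausts* its arc if it makes $c(a)$ zero. It *saturates* its block if it makes $\sigma(y^v,s)$ zero.

**Lemma 4.** *If $X$ has $p$ blocks, then a trial run for $(X,s)$ can be computed with $p$ queries. If it exhausts $e$ arcs, it has at most $p(2n+e)\le n^4$ moves.*

*Proof.* We compute $\sigma(y^v,s)$ once for each block. A move decreases this number by its size for its own block and leaves it unchanged for the others.

A full move exhausts an arc, saturates a block, or ends at an $s$-level that is already present. Hence at most $n+e+p$ numbers occur as $s$-levels during the run. The moves into one block end at strictly increasing levels, which gives the first bound. The second follows from $e\le n(n-1)$ and $n\ge2$. □

### 4.3 Correctness of the algorithm

We first specify Step 1(c).

**Lemma 5.** *Let $X$ be tight in a feasible state, and suppose that a trial run for $(X,s)$ ends in an infeasible state. With at most $8n+1$ queries one can find an initial part of the run, whose last move may be shortened, and a block set $Y\subsetneq X$ of at least two blocks, such that the resulting state is feasible and $Y$ is tight.*

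*Proof.* Number the states of the run from 0. By Lemma 2(a), a block that passes in one state passes in all earlier states. We first locate the first infeasible state.

Suppose we know a feasible index and a larger infeasible index at distance at most $n^b$, where $b\ge1$. Subdivide this range by indices $i_0<\dots<i_l$, with $l\le n$ and gaps at most $n^{b-1}$. Place a pointer at $i_l$ and go through the blocks in $X$. As long as the current block fails in the state at the pointer, move the pointer down to the previous index.

There are at most $n$ failed tests and at most $n$ passed tests. By Lemma 3, the pointer ends at a feasible index and the next index of the subdivision is infeasible. By Lemma 4 we may start with $b=4$. After at most $8n$ tests we thus have two consecutive states, the first feasible and the second infeasible.

Let the move between them have size $\mu$, and let its arc $a$ enter the block $Z$. Every negative value $f(Y,T)$ in the second state has dropped in this move, so $Z\subseteq Y$. By Lemma 3, the test of $Z$ in the second state gives a negative minimum $-\varepsilon$. Let $(Y,T)$ be a minimizer. Then $a$ enters $Y$ and $1\le\varepsilon\le\mu$.

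Give the move size $\mu-\varepsilon$ instead, omitting it if $\varepsilon=\mu$. Consider the values of $f$ on block sets contained in $X$. Those that dropped are now larger by $\varepsilon$ than after the full move, so they are nonnegative. The others are as in the first state. Hence the resulting state is feasible by Lemma 3, and $f(Y,T)=0$ shows that $Y$ is tight.

The tail of $a$ lies in $X\setminus Y$, so $Y\ne X$. After the full move we had $g(Y)<0$, while $g(Z)\ge0$ by Lemma 2(b). Thus $Y\ne Z$, and $Y$ has at least two blocks. □

**Lemma 6.** *Let $X$ be tight in a feasible state, and suppose that no good pair has its arc inside $X$. Then $|y^v|=\operatorname{rk}(y^X)$ for all $v\in X$. In particular, these vectors span each other.*

*Proof.* Fix $v\in X$. Regard the blocks in $X$ as vertices, joined by the arcs inside $X$ of positive capacity. Let $Y$ be the union of the blocks from which the block of $v$ can be reached.

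For each such arc $uw$ between two blocks, $y^w$ spans $y^u$ by Lemma 1(b). The vectors within a block span each other. So $y^v$ spans $y^Y$ by Lemma 1(a). Every arc of positive capacity entering $Y$ also enters $X$. Hence
$$|y^v|=\operatorname{rk}(y^Y)\ge R-c(\Delta^-(Y))\ge R-c(\Delta^-(X))=\operatorname{rk}(y^X)\ge|y^v|.\qquad\square$$

**Lemma 7.** *On a valid input,* EQUALIZE$(X,j)$ *terminates with $X$ as a block, and all states that it adopts are feasible. It merges only subsets of $X$, and it moves only $s_j,\dots,s_k$, along arcs inside $X$.*

*Proof.* We use induction on $|X|$. Suppose that no pair $(a,s)$ with $a$ inside $X$ is good. This remains true under merges and under moves of other elements. Indeed, these leave the $s$-levels unchanged and increase neither capacities nor values of $\sigma$. So, while the loop is at $i$, none of $s_1,\dots,s_{i-1}$ forms a good pair with an arc inside $X$.

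Together with Lemma 5, this shows that each recursive call has a valid input. By induction it terminates and keeps the state feasible. The set $X$ stays tight by Lemma 2(a). Each recursive call decreases the number of blocks, so Step 1 terminates.

At that point Lemma 6 applies, so Step 2 produces a state. It is feasible because a merge only shrinks the family of block sets. □

Lemma 6 applied to $V$ at the end of Phase 1, together with Lemma 2, gives
$$\bar y^v\in\mathrm P(r),\qquad|\bar y^v|=R,\qquad y^v\le\bar y^v\le y^V\qquad(v\in V).\tag{6}$$

We turn to Phase 2. In an adopted state, a vertex $v$ *holds* the layer $(s,t)$ if $t\le y^v(s)$. It *awaits* the layer if $y^v(s)<t\le\bar y^v(s)$. The vertices of a block await the same layers, because every later move that raises one of them raises all of them from a common level. So we may speak of the layers awaited by a block.

A *completion* of the state assigns to each layer an ordered list of arcs, subject to the following conditions.

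- (c1) The list consists of exactly one arc entering each block that awaits the layer.
- (c2) The tail of each arc holds the layer or lies in a block entered by an earlier arc of the list.
- (c3) Each arc $a$ occurs in at most $c(a)$ lists.

**Lemma 8.** *Every adopted state, including the initial one, has a completion.*

*Proof.* Empty lists complete the final state. We go backwards through the moves and merges.

To undo a move of size $\mu$ on $(a,s)$, put $a$ at the front of the lists of the $\mu$ layers that the move delivered. Before the move, the tail of $a$ holds these layers and the block entered by $a$ awaits them. The capacity of $a$ is larger by $\mu$. Thus (c1)–(c3) are preserved.

To undo the merge of blocks $Z_1,\dots,Z_p$ into $X$, consider the state just before the merge, and put
$$h:=c(\Delta^-(X)),\qquad h_i:=c(\Delta^-(X)\cap\Delta^-(Z_i)).$$
If $h=0$, then $X$ awaits no layer, by (c1) and (c3), and nothing needs to change.

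Otherwise form a graph on the vertices $q,Z_1,\dots,Z_p$, where $q$ is new. It has the arcs of $D$ between distinct blocks $Z_i$, with their current capacities, and arcs $qZ_i$ of capacity $h_i$. Every block set $Y\subseteq X$ satisfies
$$c(\Delta^-(Y))\ge R-\operatorname{rk}(y^Y)\ge R-\operatorname{rk}(y^X)=h.$$
So Theorem 1 gives $h$ spanning $q$-arborescences of this graph. Since $\sum_ih_i=h$, each uses exactly one arc leaving $q$, and exactly $h_i$ of them use $qZ_i$.

The list of each layer awaited by $X$ contains one arc $a$ entering $X$. By (c3), its head lies in $Z_i$ for at most $h_i$ layers. Give each of these layers its own member of the $h_i$ arborescences using $qZ_i$. Insert the remaining arcs of that arborescence directly after $a$, in order of increasing distance from $q$.

Now (c1) and (c2) hold for the finer partition. No arc inside $X$ occurred in a list before the insertion, so (c3) holds as well. □

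### 4.4 Complexity of the algorithm

Recursive calls are made on proper subsets, so every call of EQUALIZE ends by merging at least two blocks. Starting from singletons, there are therefore at most $n-1$ calls and at most $n-2$ rejected runs. At most $2n-2$ sets other than $V$ are ever blocks.

**Lemma 9.** *The sum, over all accepted runs for pairs $(X,s)$, of the number of blocks in $X$ is at most $2nk$. Phase 1 makes at most $4nk+11n(n-2)$ queries.*

*Proof.* Charge an accepted run for $(X,s_i)$ to the pairs $(Z,s_i)$, where $Z$ is a block in $X$. From this run until the end of the current call, all trial runs, including those in recursive calls, concern elements after $s_i$. At the end of the call, $Z$ is no longer a block. So each pair $(Z,s_i)$ is charged at most once, which proves the first claim.

By Lemmas 3 and 4, computing a run on $p$ blocks and testing its last state takes $2p$ queries. The accepted runs therefore take at most $4nk$ queries. By Lemma 5, a rejected run takes at most $2n+8n+1\le11n$. □

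The layers may be too numerous to handle individually. For each $s$ we group them into *intervals* of consecutive layers that share a list. At the start of Phase 2, the right ends of the intervals are the positive numbers that occur as $s$-levels in adopted states. Undoing a move then affects only whole intervals.

When undoing a merge, we assign the intervals entering $Z_i$ to the arborescences using $qZ_i$ one after another. We cut an interval only when the multiplicity of an arborescence runs out.

**Lemma 10.** *Let $I$ be the sum over $s\in\mathsf S$ of the number of distinct positive initial $s$-levels. Phase 2 ends with at most $I+(n-1)k+2m+4n$ intervals.*

*Proof.* An adopted move creates a new level only if it exhausts an arc, saturates a block or has been shortened. These cases occur at most $m$, $(n-1)k$ and $n-2$ times respectively. For the second bound, note that $\sigma(y^v,s)$ stays zero once it is zero, and that a vertex of maximum initial $s$-level is never raised in coordinate $s$.

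Suppose that a merge joins $p$ blocks with $m'$ arcs between them. By Theorem 1, undoing it cuts at most $m'+2p-1\le m'+3(p-1)$ intervals. Over all merges, $\sum m'\le m$ and $\sum(p-1)=n-1$. □

**Theorem 4.** *From any feasible state with singleton blocks, one can compute in strongly polynomial time vectors $\bar y^v$ satisfying (6) and a completion represented by intervals.*

*Proof.* Correctness follows from Lemmas 7 and 8, and Lemma 9 bounds the number of queries.

By Lemmas 4 and 9, the accepted runs have $O(n^2k+n^3)$ moves in total, and the rejected runs have $O(n^4)$. Finding a move and storing the resulting capacities and $s$-levels takes $O(n^2)$ operations. The count in Lemma 10 gives $O(n^2)$ intervals for each element, so undoing a move also takes $O(n^2)$ operations. Undoing all merges takes $O(n^5\log n)$ operations for Theorem 1 and $O(n^3k+n^4)$ for the lists.

To restore parallel arcs, distribute the intervals using a combined arc among its original copies, cutting an interval whenever a copy becomes full. This adds at most one interval for each arc that was removed, so Lemma 10 remains valid with the original $m$.

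The work outside the queries is $O(n^6+n^4k+n^2m)$. All capacities, levels and multiplicities are integers bounded by sums of input values. □

We can now prove our main theorem.

**Theorem 5.** *Problem 2 has a solution if and only if (1) and (2) hold. A deterministic strongly polynomial algorithm decides these conditions and, when they hold, finds a solution with at most $nk+2m+4n$ branchings. It uses at most $4nk+11n^2$ submodular function minimizations on at most $n+k$ elements, and $O(n^6+n^4k+n^2m)$ further operations. Each value of a minimized function needs one value of $r$ and $O(n^2+nk)$ operations.*

*Proof.* Necessity follows from Theorem 2. We obtain $r(\mathsf S)$ with one query and check (1) with $n$ queries. We check (2) with $n$ tests, taking $X=V$ and $r(\mathsf S)$ in place of $R$. With Lemma 9, the total is at most $4nk+11n^2$.

Suppose that (1) and (2) hold, and apply Theorem 4 with $y^v=K^v$. For $1\le t\le d(s)$, the vertices that initially hold $(s,t)$ are those of $\pi(s)$. By (c1) and (c2), the list of $(s,t)$ is the arc set of a $\pi(s)$-branching with vertex set $\{v\mid\bar y^v(s)\ge t\}$. For fixed $s$ these sets form a chain.

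Take one branching for each interval, with the length of the interval as its multiplicity. Then (b1) holds, and (c3) gives (b2). We have $\lambda^v=\bar y^v$, so (6) gives (b3). Finally $I\le k$, and Lemma 10 bounds the number of branchings. □

**Corollary 1.** *For $k\ge n\ge3$, the deterministic query complexity of Problems 1 and 2 is $\Theta(nk)$.*

## 5 Reachability version

We now apply Theorem 4 to one strongly connected component at a time. The auxiliary graph follows Hörsch and Szigeti [6]. The treatment of costs follows the matroid intersection approach of Király, Szigeti and Tanigawa [9].

We use two standard facts about functions given by oracles.

- Let $b$ be an integer-valued nondecreasing submodular function that is nonnegative on nonempty sets. Then $\{x\ge0\mid x(F)\le b(F)\ \forall F\ne\emptyset\}$ is the polyhedron of an integral polymatroid. Its rank function, the Dilworth truncation of $b$, can be evaluated in strongly polynomial time [14, Chapter 48].
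- If two integral polymatroids have a common base, an integer common base of minimum cost can be found in strongly polynomial time ([3]; see [14, Chapter 47]).

**Theorem 6.** *Problem 3 has a feasible packing if and only if (1) holds and*
$$c(\Delta^-(X))\ge\operatorname{rk}(K^{\operatorname{Pre}(X)})-\operatorname{rk}(K^X)\quad\text{for all nonempty }X\subseteq V.\tag{7}$$
*In that case some packing of minimum cost is nested, and such a packing can be found in strongly polynomial time.*

*Proof.* **Necessity.** Take a feasible packing with load $x$. Condition (1) follows from $K^v\le\lambda^v$. We have $\lambda^v\le K^{\operatorname{Pre}(v)}$, so by (b3′) the vector $\lambda^v$ spans $K^{\operatorname{Pre}(v)}$.

Given $X$, let $z(s)$ be the total multiplicity of the branchings of $s$ that meet $X$. Then $z\ge\lambda^v$ for all $v\in X$, so $z$ spans $K^{\operatorname{Pre}(X)}$ by Lemma 1(a). Also $z\ge K^X$, and a branching that meets $X$ without having a root there enters $X$. Hence
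$$\operatorname{rk}(K^{\operatorname{Pre}(X)})\le\operatorname{rk}(z)\le\operatorname{rk}(K^X)+|z|-|K^X|\le\operatorname{rk}(K^X)+x(\Delta^-(X)).$$
So (7) holds even with $x$ in place of $c$.

**Sufficiency.** Treat the strongly connected components in topological order. On reaching a component $C$, we assume that each earlier vertex $u$ has a final vector $\lambda^u\in\mathrm P(r)$ that spans $K^{\operatorname{Pre}(u)}$ and satisfies $K^u\le\lambda^u\le K^{\operatorname{Pre}(u)}$. Put $R_C:=\operatorname{rk}(K^{\operatorname{Pre}(C)})$.

Form a graph $D_C$ from the subgraph induced by $C$, with $y^v:=K^v$ for $v\in C$. For each arc $a=uv$ entering $C$, add

- a vertex $w_a$ with $y^{w_a}:=\lambda^u$;
- an arc $w_av$ with the capacity and cost of $a$;
- an arc $vw_a$ with capacity $R_C-|\lambda^u|$ and cost 0.

We check that this gives a feasible state with singleton blocks. Let $Y$ be a vertex set of $D_C$ that meets $C$. Let $X$ be the union of $Y\cap C$ and the sets $\operatorname{Pre}(u)$ for the arcs $a=uv$ with $w_a\in Y$. Then $y^Y\le K^X$, and $y^Y$ spans $K^X$ by Lemma 1(a), so their ranks are equal. Taking all vertices for $Y$ shows that $R=R_C$.

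In general $\operatorname{Pre}(X)=\operatorname{Pre}(C)$. Every arc of $D$ entering $X$ has its head in $Y\cap C$ and corresponds to an arc of $D_C$ entering $Y$. So (7) gives $g(Y)\ge0$. If a nonempty set $Y$ misses $C$, it contains some $w_a$, and the arc $vw_a$ shows that $g(Y)\ge0$.

Apply Theorem 4 and put $\lambda^v:=\bar y^v$ for $v\in C$. By (6), these vectors have the properties assumed above. If an arc $w_av$ occurs in the list of a layer, then $w_a$ holds that layer initially. Otherwise (c2) would force $vw_a$ to occur earlier, before $v$ has received the layer. We may therefore delete the arcs $vw_a$ from the lists and replace each $w_av$ by $a$.

Concatenate the lists over all components. For each layer $(s,t)$, this gives a $\pi(s)$-branching on $\{v\mid\lambda^v(s)\ge t\}$. These branchings form a nested feasible packing. Each component contributes polynomially many interval ends, so the construction is strongly polynomial.

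**Costs.** Put $h(w):=R_C-|y^w|$ for the vertices $w$ of $D_C$, using the initial vectors. Call a nonnegative integer vector $x$ within the capacities of $D_C$ *exact* if $x(\Delta^-(w))=h(w)$ for all $w$ and the state with capacities $x$ is feasible.

The load of any feasible packing satisfies (7), and its total on $\Delta^-(v)$ is $R_C-|K^v|$ for $v\in C$. By the argument above it gives an exact vector, when the arcs $vw_a$ keep their capacities. It thus suffices to apply Theorem 4 in each $D_C$ with a cheapest exact vector as the capacities.

Put $b(Y):=h(Y)+\operatorname{rk}(y^Y)-R_C$. This function is nondecreasing, submodular and nonnegative on nonempty sets. Let $V(F)$ be the set of ends of an arc set $F$. Given the equations $x(\Delta^-(w))=h(w)$, feasibility is equivalent to
$$x(F)\le b(V(F))\quad\text{for all nonempty arc sets }F.$$
The function $F\mapsto b(V(F))$ has the same three properties as $b$, so these inequalities define an integral polymatroid. The capacities and the inequalities $x(\Delta^-(w))\le h(w)$ define a second one.

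Both polymatroids have rank at most $\sum_wh(w)$, and an exact vector exists. Hence the exact vectors are precisely their integer common bases, and a cheapest one can be found in strongly polynomial time. □

## 6 Concluding remarks

The conditions of Matsuoka and Szigeti guarantee a nested packing, and $O(n(n+k))$ submodular function minimizations suffice to find it. Our lower bound concerns the number of queries rather than the total running time, and it is stated only for $k\ge n$. We do not know whether $O(nk)$ minimizations involving $r$ suffice when $k$ is much smaller than $n$.
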